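\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\def\dd{\mathinner{.\,.}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\clip}[2]{R_{#1}^{#2}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{Maximal Palindromes in PRAM:\\ Optimal Time and Work over General Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manacher's algorithm finds all \emph{maximal palindromes} of a string of length $n$ in $\cO(n)$ time. It works over a \emph{general alphabet}, whose letters can only be tested for equality. Apostolico, Breslauer, and Galil [TCS 1995] solved the same problem in $\cO(\log\log n)$ parallel time, at the price of $\cO(n\log n)$ work. Linear work within this time was known for alphabets of constant size.

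We give a deterministic algorithm for general alphabets that takes $\cO(\log\log n)$ time and $\cO(n)$ work: it uses $n/\log\log n$ processors of a common CRCW PRAM. With $p$ processors, we obtain $\cO(\lceil n/p\rceil+\log\log_{\lceil 1+p/n\rceil}2p)$ time. For every $p$, this matches a lower bound of Breslauer and Galil for deterministic algorithms over general alphabets.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a string $S$ of length $n$, the \emph{maximal palindromes} problem asks for the longest palindrome around each center of $S$. The output describes every palindromic substring of $S$, and in particular it solves the \emph{longest palindromic substring} (LPS) problem. Manacher's algorithm~\cite{Man75,ABG95} computes it in $\cO(n)$ time. The algorithm never sorts, hashes, or packs letters. It only tests them for equality, so it applies to a \emph{general alphabet}. It is also highly sequential: it saves comparisons by copying answers from the left half of a palindrome that it has already found to the right half.

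Recent work has studied the problem in the Massively Parallel Computation (MPC) model, over integer alphabets. Following Gilbert et al.~\cite{GHSS23}, Pissis~\cite{Pis25} gave a randomized algorithm with $\cO(1)$ rounds and $\cO(n)$ total time and memory, for machines with memory $\cO(n^{1-\epsilon})$ and $\epsilon\le 0.5$. Charalampopoulos et al.~\cite{CGKP26} then obtained $\cO(1)$ rounds and $\cO(n)$ total memory deterministically, for every constant $\epsilon\in(0,1)$. Round complexity, however, does not account for sequential computation inside a machine. In~\cite{Pis25}, for instance, each machine runs Manacher's algorithm on polynomially many letters. Here we ask how far the computation itself can be parallelized while the total work stays linear. The standard model for this question is the concurrent-read concurrent-write parallel random access machine (CRCW PRAM).

\paragraph{State of the Art.}
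Breslauer and Galil~\cite{BG95} settled the special case of palindromic \emph{prefixes}. Over a general alphabet, finding them deterministically with $p$ processors takes time
\begin{equation}\label{eq:bound}
\Theta\bigl(\lceil n/p\rceil+\log\log_{\lceil 1+p/n\rceil}2p\bigr).
\end{equation}
For all maximal palindromes, Apostolico, Breslauer, and Galil~\cite{ABG95} gave two algorithms over general alphabets. One takes $\cO(\log n)$ time with $n$ processors, and the other takes $\cO(\log\log n)$ time with $n\log n/\log\log n$ processors. Both perform $\cO(n\log n)$ work. For alphabets of constant size, the extra logarithm can be removed by packing letters into machine words~\cite{ABG95}, even within $\cO(\log\log n)$ time~\cite{BGa96}. To the best of our knowledge, the bounds for general alphabets have not been improved since 1995, and no algorithm with linear work and polylogarithmic time was known in this setting.

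\paragraph{Our Contributions and Paper Organization.}
We close this gap. Over a general alphabet, we compute all maximal palindromes deterministically in $\cO(\log\log n)$ time with $n/\log\log n$ processors of a common CRCW PRAM (Theorem~\ref{the:main}). The bound includes the cost of assigning processors to tasks. It follows that~\eqref{eq:bound} is the deterministic complexity of the whole problem over general alphabets, for every $p$ (Corollary~\ref{cor:main}).

The factor $\log n$ in~\cite{ABG95} arises because there are $\log n$ scales of palindrome lengths and each costs linear work. We make the scales share their work. After cheaply reducing the number of candidate centers, we test the candidates of all scales at once, on pieces of the string of growing total length. A failed test eliminates a candidate. A successful test shows that a piece is a copy of another piece. The much smaller scales then need no work inside that piece, and its processors can be reassigned. Our main technical result, Lemma~\ref{lem:prune}, schedules these tests in $\cO(\log\log n)$ time. It leaves unresolved only fragments of total length $\cO(n)$, each with $\cO(\log\log n)$ scales. After a second application, so few scales remain that a blockwise version of Manacher's algorithm is fast enough.

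Section~\ref{sec:prel} collects the notation and the known results that we use. Section~\ref{sec:algo} contains the algorithm and its analysis, and Section~\ref{sec:con} lists some open questions.

\section{Basics}\label{sec:prel}

\paragraph{Strings.}
Intervals consist of integers, and logarithms are to base $2$. For a string $X=X[0\dd N)$, we regard every position outside $[0,N)$ as holding a fresh letter that occurs nowhere else. The \emph{radius} $R[c]$ of a position $c$ is the largest $r\ge0$ such that $X[c-d]=X[c+d]$ for all $d\in[1,r]$. For a new letter $\#$, the radii of $\#S[0]\#S[1]\cdots\#S[n-1]\#$ are the lengths of the odd and even maximal palindromes of $S$. Our task is therefore to compute radii.

An integer $d\ge1$ is a \emph{period} of a fragment of $X$ if $X[z]=X[z+d]$ whenever both positions lie in the fragment. A position $z$ violating this is a \emph{witness} against $d$.

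\begin{fact}[\cite{FW65}]\label{fct:fw}
If a string of length at least $p+d$ has periods $p$ and $d$, then it has period $\gcd(p,d)$.
\end{fact}

An \emph{isometry} is a translation $z\mapsto z+t$ or a reflection $z\mapsto t-z$. An isometry $g$ \emph{holds} on an interval $I$ if $X[z]=X[g(z)]$ for all $z\in I$. The following is immediate from the definition of radii.

\begin{fact}\label{fct:copy}
If an isometry $g$ holds on $[c-r,c+r]$, then $\min(R[c],r)=\min(R[g(c)],r)$.
\end{fact}

\paragraph{Ranges of Radii.}
For $a\le b$, let $\clip ab[c]:=\min(\max(R[c],a),b)$. To \emph{solve the range} $[a,b]$ is to compute $\clip ab[c]$ for all $c\in[0,N)$. The value $\clip ab[c]$ depends only on $X[c-b\dd c+b]$. Adjacent ranges are combined by
\begin{equation}\label{eq:add}
\clip a{e}[c]=\clip ab[c]+\clip b{e}[c]-b\qquad(a\le b\le e).
\end{equation}

\paragraph{The Model.}
In a \emph{common} CRCW PRAM, processors that write to the same cell simultaneously must write the same value. Words have $\cO(\log n)$ bits and support the usual arithmetic and bitwise operations. Letters are accessed only through equality tests, each taking unit time. An algorithm for $q$ processors can be run on $q'<q$ processors with slowdown $\cO(q/q')$. All results below are deterministic and hold in this model.

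\begin{fact}[\cite{BG90,BG95}]\label{fct:bg}
Let $P$ be a string of length $k$ over a general alphabet, with smallest period $\pi$.
\begin{enumerate}
\item[(a)] In $\cO(\log\log k)$ time with $k$ processors, one can decide whether $\pi\le k/2$, compute $\pi$ if so, and find a witness against every $d\le k/2$ with $d<\pi$.
\item[(b)] With $p$ processors, all palindromic prefixes of $P$ can be found in $\cO(\lceil k/p\rceil+\log\log_{\lceil1+p/k\rceil}2p)$ time. This is optimal for deterministic algorithms that access letters only by comparisons.
\end{enumerate}
\end{fact}

\begin{fact}\label{fct:basic}
In an array of $k$ bits, one can find:
\begin{enumerate}
\item[(a)] the leftmost $1$, in $\cO(1)$ time with $k$ processors~\cite{FRW88};
\item[(b)] the nearest $1$ on each side of every entry, in $\cO(\log\log k)$ time with $k/\log\log k$ processors~\cite{BSV93};
\item[(c)] all prefix sums, in $\cO(\log k/\log\log k)$ time with $k^{\cO(1)}$ processors~\cite{CV89}.
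\end{enumerate}
\end{fact}

\emph{Approximate prefix sums} of nonnegative integers $a_1,\dots,a_k$ are integers $0=b_0,b_1,\dots,b_k$ such that $b_i-b_{i-1}\ge a_i$ and $b_i\le2(a_1+\dots+a_i)$ for all $i$. They give each item $i$ its own range of $a_i$ slots, using at most twice the necessary number of slots.

\begin{fact}[\cite{GZ95}; see also {\cite[Proposition~2.6]{KSS26}}]\label{fct:gz}
Approximate prefix sums of $k$ integers with $\cO(\log k)$ bits each can be computed in $\cO(1)$ time with $k^{\cO(1)}$ processors, and in $\cO(\log\log k)$ time with $k$ processors.
\end{fact}

\section{The Algorithms}\label{sec:algo}

We assume that $n$ is sufficiently large, and fix a power of two $T\ge16$ with $T=\Theta(\log\log n)$. Every string $X$ that we process has a length $N$ with $T\le N=\cO(n)$. A computation on $X$ is \emph{efficient} if it takes $\cO(T)$ time with $\cO(N/T)$ processors.

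For $m=m(n)$, we say that \emph{$m$ scales are tractable} if the range $[\ell,2^m\ell]$ can be solved efficiently for every such $X$ and every power of two $\ell$. By~\eqref{eq:add}, if $m$ scales are tractable, then so are $\cO(m)$ scales. We will show that $\log T$ scales are tractable, and then pass twice from $\log M$ scales to $M$ scales.

\paragraph{Combinatorial Insights.}
When long palindromes have closely spaced centers, the two outermost radii determine the remaining ones, with at most one exception.

\begin{lemma}\label{lem:chain}
Let $c_1<\dots<c_t$ be positions with $R[c_i]\ge4B$ for all $i$ and $c_{i+1}-c_i\le B$ for all $i<t$. Let $a:=c_1-R[c_1]$ and $b:=c_t+R[c_t]$. If $1<i<t$ and $2c_i\ne a+b$, then $R[c_i]=\min(c_i-a,b-c_i)$.
\end{lemma}

\begin{proof}
Assume $t\ge3$. Let $Y$ be the two-way infinite string that agrees with $X$ on $[c_1,c_2]$ and is symmetric about both $c_1$ and $c_2$. It has period $2(c_2-c_1)\le2B$. We show by induction that $Y$ is symmetric about $c_i$ and agrees with $X$ on $[c_i-2B,c_i+2B]$.

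For $i=1$, take $z\in[c_2-4B,c_1+4B]$ outside $[c_1,c_2]$. Reflecting $z$ about the nearer of $c_1,c_2$ changes neither $X[z]$ nor $Y[z]$, and brings $z$ strictly closer to $(c_1+c_2)/2$. Repeating this leads into $[c_1,c_2]$, so $X[z]=Y[z]$. For the inductive step, $X$ and $Y$ agree on $[c_{i+1}-B,c_{i+1}+B]$, where $X$ is a palindrome. Thus $Y$ and its reflection about $c_{i+1}$ agree on a full period, and so they are equal. The agreement of $X$ and $Y$ on $[c_{i+1}-2B,c_{i+1}]$ now extends to $[c_{i+1},c_{i+1}+2B]$ by symmetry.

Let $[a',b']\supseteq[c_1,c_t]$ be the maximal interval on which $X$ and $Y$ agree, and let $\mu:=(a'+b')/2$. Then $R[c_i]\ge f_i:=\min(c_i-a',b'-c_i)$. Equality holds if $c_i\ne\mu$, since then exactly one of the positions $c_i\pm(f_i+1)$ disagrees with $Y$.

If $c_1<\mu<c_t$, then $a=a'$ and $b=b'$, and we are done. If $\mu\le c_1$, then $b=b'$, and for $i>1$ we have $c_i-a>R[c_1]\ge b'-c_1>b-c_i=R[c_i]$, as required. The case $\mu\ge c_t$ is symmetric.
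\end{proof}

\begin{remark}
Lemma~\ref{lem:chain} is a variant of the periodicity argument in~\cite{ABG95}, \cite{CPR22}, and~\cite[Lemma~3.2]{Pis25}. We state it in terms of radii alone, so that using it requires no other kind of query.
\end{remark}

Our first application shows that, once short radii are known, only a sparse set of positions remains.

\begin{lemma}\label{lem:pivots}
Let $\ell\le B$. Given the solution of the range $[\ell,8B]$, we can efficiently find a set of \emph{pivots}, pairwise more than $B$ apart, and compute $\max(R[c],\ell)$ for every position $c$ that is not a pivot.
\end{lemma}

\begin{proof}
Only positions with $R[c]\ge4B$ need attention. Split them into maximal sequences $c_1<\dots<c_t$ with gaps at most $B$. By Fact~\ref{fct:basic}(b), each such position can find the two ends of its sequence. If $t=1$, we make $c_1$ a pivot.

If $t\ge2$, then $R[c_1]<5B$. Otherwise, Fact~\ref{fct:copy} gives $R[2c_1-c_2]\ge4B$, and the sequence could be extended to the left. Similarly, $R[c_t]<5B$. Both radii are therefore known, and Lemma~\ref{lem:chain} gives the others, except at most one. We make the exceptional position a pivot. Distinct pivots belong to distinct sequences, so they are more than $B$ apart.
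\end{proof}

Our second application is Manacher's algorithm with one block per step.

\begin{lemma}\label{lem:base}
$\log T$ scales are tractable.
\end{lemma}

\begin{proof}
We solve the range $[\ell,T\ell]$, and may assume $\ell\le N$. Cut $X$ into pieces of length $\min(N,T\ell)$, and extend each piece by that length on both sides. It suffices to compute $\max(R[c],\ell)$ within each resulting window $W$, viewed as a string of its own, using $\Theta(|W|/T)$ processors. If $\ell<5$, then $|W|=\cO(T)$ and one processor runs Manacher's algorithm. Otherwise, let $B:=\lfloor\ell/5\rfloor$ and cut $W$ into $\cO(T)$ blocks of length $B$.

Call a position $c\in[iB,(i+1)B)$ \emph{promising} if $c-R[c]\le(i-4)B$. The promising positions of a block are read off the palindromic prefixes of $W[(i-4)B\dd(i+6)B)$, so Fact~\ref{fct:bg}(b) finds them all efficiently. A promising position has radius at least $4B$. Any other position has radius less than $5B\le\ell$. By Lemma~\ref{lem:chain}, it suffices to compute at most three radii per block: those of the first and last promising positions, and then that of the exceptional one. After that, the radius of any promising position of the block is available in $\cO(1)$ time.

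We process the blocks from left to right. A \emph{scan} extends a palindrome by $B$ letters per step until it meets a mismatch. By Fact~\ref{fct:basic}(a), a step takes $\cO(1+BT/|W|)$ time. Let $e=c^*+R[c^*]$ be the largest right end among the radii explicitly computed in earlier blocks, with $e=0$ if there are none. To compute $R[c]$ when $c\ge e$, we scan from radius $0$. When $c<e$, let $c':=2c^*-c$. By Fact~\ref{fct:copy}, $\min(R[c],e-c)=\min(R[c'],e-c)$.
\begin{itemize}
\item If $c'$ is not promising, we scan from radius $0$. The scan stops or reaches $e$ within $\cO(1)$ steps.
\item If $c'$ is promising and $R[c']<e-c$, then $R[c]=R[c']$.
\item If $c'$ is promising and $R[c']\ge e-c$, we scan from radius $e-c$.
\end{itemize}
Thus a block that increases $e$ by $\Delta$ takes $\cO(1+\Delta/B)$ steps. There are $\cO(|W|/B)$ steps in total, and they take $\cO(|W|/B+T)=\cO(T)$ time.
\end{proof}

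\paragraph{Testing Many Scales at Once.}
Let $M$ be a power of two with $T\le M=\cO(\log n)$, so that $\log M=\cO(T)$. Set
\[
K:=M^5,\qquad A:=4M^3.
\]
Since $M\ge16$, we have $2A(M+1)\le K$. Consider a forest of complete $K$-ary trees of height at most $M$ whose nodes are intervals. The leaves have length $b$, a power of two, and partition $[0,N)$. Each internal node is the union of its $K$ consecutive children. For a node $x$, let $x^+$ be $x$ extended by $|x|$ positions on each side.

Each internal node has at most $A$ \emph{tests}. A test assigns to each child $x$ an isometry $g$, computable in $\cO(1)$ time. The test \emph{passes} on $x$ if $g$ holds on $x^+$. A \emph{refutation} of the test is a child $x$ and a position $z\in x^+$ with $X[z]\ne X[g(z)]$. We may \emph{mark} a node if some test of its parent passes on it, and we then store the corresponding isometry with the node. A node is \emph{live} if neither it nor any of its ancestors is marked.

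\begin{lemma}\label{lem:prune}
There is a constant $\beta\ge2$ such that the following can be done efficiently whenever $b\ge K^\beta$. We mark some nodes and label every live node \emph{clear} or \emph{heavy}, so that:
\begin{enumerate}
\item[(1)] for every clear node, we have a refutation of each of its tests;
\item[(2)] the lengths of the heavy nodes, over all depths together, sum to $\cO(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two kinds of processors. Each node has $K^{\cO(1)}$ \emph{clerks} for bookkeeping. There are at most $2N/b$ nodes, so for a large enough $\beta$ there are $\cO(N/T)$ clerks. Letters are compared by $16N/T$ \emph{workers}, which we move around.

The algorithm runs in phases. A phase operates on a forest of subtrees with live roots, and each leaf of this forest has $Db/T$ workers, where $D$ is a power of two. The first phase operates on the whole forest with $D=16$. Within a phase, ancestors are taken in the current forest, and $F\ge2$ denotes the largest power of two with $F^4\le D$. We will see that $D\le M^6$ throughout.

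\step{The process of a node.}
Each node $v$ runs the following process in rounds $r=0,1,\dots$. Let $a_r$ be the number of its tests that are not refuted before round $r$. If $a_r=0$, then $v$ finishes as clear. Otherwise, by Fact~\ref{fct:gz}, we give these tests distinct numbers in $[1,a'_r]$, where $a'_r\le2a_r$. The node then \emph{requests} its next $a'_rF^r$ unused children. If too few remain, it finishes as heavy.

If the request is granted, the requested children are divided into groups of $F^r$, and test number $i$ is applied to every child in group $i$. Each requested child is one \emph{job}; the job is empty if its group has no test. When all jobs of the round are done, each test that failed somewhere is refuted. For every other test, we mark all $F^r$ children in its group.

At most $1+\log K/\log F$ rounds are executed. At the start of round $r$, the node has $\mu=\sum_{i=1}^ra_iF^{i-1}$ marked children. Hence, at all times,
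\begin{equation}\label{eq:pay}
\text{the number of children requested by $v$ so far}\ \le\ 2A+2F\mu.
\end{equation}
In particular, a heavy node has $2A+2F\mu>K$, and thus at least $K/(4F)$ marked children.

\step{Scheduling the jobs.}
Divide the workers of each leaf into $L:=DK/T$ \emph{teams} of size $b/K$. A job of $v$ consists of at most $3|v|/K$ comparisons. It can be done in $\cO(1)$ time by one team from each of the $|v|/b$ leaves below $v$. This includes finding a mismatch, by Fact~\ref{fct:basic}(a).

The phase proceeds in \emph{ticks}. In a tick, each node \emph{offers} the pending jobs of its current round, but at most $L/8$ of them. Let $s(v)$ be the total number of jobs offered by $v$ and its ancestors. The clerks of $v$ compute an estimate $\hat s(v)\in[s(v),2s(v)]$ by Fact~\ref{fct:gz}, and $v$ is \emph{served} if $\hat s(v)\le L/2$. Thus $v$ is served if $s(v)\le L/4$, and only if $s(v)\le L/2$.

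For any leaf, the served nodes above it offer at most $L/2$ jobs in total, as we see by considering the lowest of them. By Fact~\ref{fct:gz}, the clerks of the leaf can assign these jobs to distinct teams among its $L$ teams. All jobs offered by served nodes are then executed, and each node that completes a round starts the next one. All arrays handled by clerks have length $K^{\cO(1)}$, and we pad them to length at least $K$. A tick therefore takes $\cO(1)$ time.

We claim that, in every tick in which $v$ is unfinished, either $v$ completes a round, or $v$ and its ancestors execute at least $L/8$ jobs. This is clear if $v$ is served. Otherwise $s(v)>L/4$. Let $v'$ be the highest node on the path to $v$ with $s(v')>L/4$. All proper ancestors of $v'$ are served, and together they offer more than $L/4-L/8$ jobs. This proves the claim.

We end the phase after $\lceil2+\log K/\log F+32T/F^2\rceil$ ticks. Call a live node \emph{stuck} if its proper ancestors then have at least $FK$ marked children in total. Let $v$ be live and not stuck. By~\eqref{eq:pay}, the number of jobs executed by $v$ and its ancestors is at most
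\[
2A(M+1)+2F(FK+K)\le4F^2K.
\]
So the second alternative of the claim occurs in at most $4F^2K/(L/8)=32F^2T/D\le32T/F^2$ ticks. It follows that $v$ has finished.

\step{Moving the workers.}
The next phase operates on the subtrees rooted at the highest stuck nodes. We erase all marks and labels inside these subtrees. The marks outside them, and the labels of the live nodes outside them, are final. We now give each leaf of the new forest $F$ times as many workers as before.

Split the workers of each old leaf into $K$ equal shares. Let $y$ be a leaf of the new forest, below the new root $v$. Its clerks use Fact~\ref{fct:basic}(c) to number the marked children of the proper ancestors of $v$. Consider each of the first $FK$ of them, say a child $x$ of $u$. Suppose that $y$ lies in the $t$-th child of $u$, and let $y'$ be the leaf at the same offset within $x$. Then $y$ takes the $t$-th share of $y'$. In total, $y$ receives $FK\cdot Db/(TK)=FDb/T$ workers, so the next phase has parameter $FD$ in place of $D$.

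No share is taken twice. Indeed, $u$ is live, so $x$ is the highest marked node containing $y'$, and hence $y'$ and $t$ determine $x$, $u$, and $y$. In the same way, each worker finds its new leaf and its new index in $\cO(1)$ time from the clerks' tables. Workers that are not taken stay idle from now on. Identifying the stuck nodes and moving the workers takes $\cO(\log M/\log\log M)$ time.

\step{Total time.}
A node has at most $M$ proper ancestors, so no node is stuck when $F>M$. A phase can thus have a successor only if $D<16M^4$, and then $FD<16M^5\le M^6$. Since $\log F\ge\frac18\log D$, the value $\log D$ grows by a factor of at least $9/8$ per phase. There are therefore $\cO(\log\log M)$ phases, and all moves together take $\cO(\log M)=\cO(T)$ time. A phase has $\cO(T/\log D)$ ticks, and these bounds sum geometrically to $\cO(T)$.

\step{Total length of the heavy nodes.}
Counting workers shows that the leaves of a phase with parameter $D$ have total length at most $16N/D$. Marked children of live nodes are pairwise disjoint, and they cover at least a $1/(4F)$ fraction of each heavy node of the phase. Hence the nodes whose heavy label becomes final in this phase have total length at most $4F\cdot16N/D\le64N/D^{3/4}$. As $D$ at least doubles in every phase, the sum over all phases is $\cO(N)$.
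\end{proof}

\paragraph{The Algorithms.}
We can now reduce the number of scales exponentially. Candidates are thinned out by Vishkin's duels~\cite{Vis85}, and Lemma~\ref{lem:prune} deals with the survivors. Skipping a part of the string because it is a copy of another part is a familiar sequential idea. It underlies Manacher's algorithm, and it is used for squares over general alphabets in~\cite{EGG23}.

\begin{lemma}\label{lem:reduce}
Let $M$ be a power of two with $T\le M=\cO(\log n)$. If $\log M$ scales are tractable, then $M$ scales are tractable.
\end{lemma}

\begin{proof}
Let $K$, $A$, and $\beta$ be as above. By the hypothesis, we can efficiently solve any range whose ends are powers of two with ratio $K^{\cO(1)}$. We must solve $[\ell,2^M\ell]$. Pad $X$ with fresh letters so that $N$ is a power of two. All radii are less than $N$, so it suffices to solve a range containing $[\ell,U]$, where $U:=\min(N,2^M\ell)$. Let
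\[
B:=\ell K^{\beta+1},\qquad s_j:=BK^j\quad(j\ge-1).
\]
If $U<s_2$, the hypothesis applies directly. Otherwise, let $J\ge1$ be the largest integer with $s_{J+1}\le U$. We solve the ranges $[\ell,8B]$ and $[4s_J,4s_{J+2}]$ by the hypothesis, and apply Lemma~\ref{lem:pivots}. By~\eqref{eq:add}, it remains to compute
\[
V(c,h):=\clip{4h}{8h}[c]
\]
for every pivot $c$ and every power of two $h\in[s_0,s_J)$. We call these values of $h$ \emph{levels}. There are at most $M$ levels, so the values for one pivot can be added up in $\cO(\log M)$ time. Each aligned interval of length $B$ contains at most one pivot. Since $M^2N/B\le N/T$, we can afford $M$ processors for each such interval at each level.

\step{Step 1: Blocks and zones.}
An interval is \emph{aligned} if its first position is a multiple of its length. The aligned subintervals of $[0,N)$ of lengths $s_{-1},s_0,\dots,s_{J+1}$ form a forest of $K$-ary trees. Its height is $J+2\le M$, and its leaves have length at least $K^\beta$.

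For $j\in[0,J)$, \emph{band} $j$ consists of the levels in $[s_j,s_{j+1})$. The \emph{cells}, \emph{segments}, and \emph{regions} of band $j$ are the nodes of lengths $s_{j-1}$, $s_j$, and $s_{j+2}$, respectively. We process the three residue classes of $j$ modulo $3$ separately, and from now on we consider only the bands of one class. Only segments will have tests, so only cells can be marked. The regions of band $j$ have the length of the cells of band $j+3$. Consequently, a segment is live if and only if its region is live.

A \emph{block} of level $h$ is an interval $u=[ih,(i+1)h)$. It is \emph{inner} if $[(i-2)h,(i+4)h)$ lies within one region of its band. Otherwise it is a \emph{border} block. The \emph{zone} of an inner block $u$ is $[(i-2)h,(i-1)h)$, which is a union of segments of its band. If $x$ is a cell of this band in the zone, then $x^+\subseteq[(i-3)h,ih)$. We also note that
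\begin{equation}\label{eq:near}
|c-z|<4h\qquad\text{for all $c\in u$ and $z\in[(i-3)h,(i+1)h)$.}
\end{equation}

We will make two calls to Lemma~\ref{lem:prune}, each starting without marks. In each call, an inner block gives at most $4M^2$ tests to every segment of its zone. A segment lies in at most one zone per level, so it receives at most $A$ tests. Each of these tests will map a cell of the zone into $[ih,(i+4)h)$. Thus:
\begin{equation}\label{eq:right}
\begin{minipage}{0.84\linewidth}
the isometry stored with a marked cell of band $j$ moves every position of the cell at least $s_j$ to the right, and keeps it within the same region of band $j$.
\end{minipage}
\end{equation}

\step{Step 2: Finding witnesses.}
For an inner block $u=[ih,(i+1)h)$, let $w:=h/M^2$. We say that $u$ is \emph{ready} once we have a witness against every $d\le w/2$ in the fragment $X[(i-3)h\dd(i+1)h)$.

Apply Fact~\ref{fct:bg}(a) to $P:=X[ih\dd ih+w)$. Over all blocks and levels, this needs at most $M\cdot N/M^2\le N/T$ processors. If the smallest period $\pi$ of $P$ exceeds $w/2$, then $u$ is ready.

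Otherwise, let $Y$ be the two-way infinite string of period $\pi$ that agrees with $X$ on $[ih,ih+w)$. The block gives one test to each segment of its zone. For a cell $x$, this test uses the translation $g$ by the multiple of $\pi$ that sends the first position of $x^+$ into $[ih,ih+\pi)$. Since $|x^+|\le3h/K\le w/2$, we have $g(x^+)\subseteq[ih,ih+w)$. Hence $X[g(z)]=Y[z]$ for all $z\in x^+$. We make the first call to Lemma~\ref{lem:prune} with these tests.

Suppose that some segment in the zone of $u$ is clear. We then have a position $z\in[(i-3)h,ih)$ with $X[z]\ne Y[z]$. Cut $[(i-3)h,ih+w)$ into $3M^2+1$ pieces of length $w$. The piece containing $z$ disagrees with $Y$, whereas the last piece agrees with $Y$. With $w$ processors, a binary search of $\cO(\log M)$ constant-time steps finds two adjacent pieces of which only the right one agrees with $Y$. Let $P'$ be the fragment formed by these two pieces.

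We claim that $P'$ has no period $d\le w/2$. Suppose that it does. By Fact~\ref{fct:fw}, the right piece has period $\gcd(\pi,d)$. This piece contains a full period of $Y$, so $Y$, and hence $P$, also has period $\gcd(\pi,d)$. By the minimality of $\pi$, we conclude that $\pi$ divides $d$. Now $P'$ and $Y$ both have period $d$ and agree on $w\ge d$ consecutive positions. They therefore agree on all of $P'$, a contradiction. Applying Fact~\ref{fct:bg}(a) to $P'$ makes $u$ ready.

\step{Step 3: Eliminating pivots.}
Cut each ready block $u$ into $4M^2$ parts of length $w/4$. Let $c<c'$ be pivots in one part, and let $z$ be the witness against $d:=2(c'-c)<w/2$. Put $y:=2c-z=2c'-(z+d)$. If $X[y]\ne X[z]$, then $R[c]<4h$ by~\eqref{eq:near}. Otherwise, $X[y]\ne X[z+d]$, and so $R[c']<4h$. Thus one comparison, called a \emph{duel}, discards one of the two pivots at level $h$.

We reduce each part to at most one pivot by the usual tournament~\cite{SV81,BG90}. Given $k$ slots, each holding at most one pivot, split them into $\sqrt k$ groups, recurse, and let all pairs of group winners duel. At most one pivot remains undefeated, and the time is $\cO(\log\log k)$ with one processor per slot. Here the slots are the aligned intervals of length $B$.

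This leaves at most $4M^2$ pivots in $u$. For each remaining pivot $c$, the block gives every segment of its zone the test that uses the reflection $z\mapsto2c-z$ on all cells. This reflection maps the zone into $[ih,(i+4)h)$. By~\eqref{eq:near}, a refutation of this test shows that $R[c]<4h$. We make the second call to Lemma~\ref{lem:prune} with these tests.

\step{Step 4: Hard blocks.}
Call an inner block \emph{hard} if, in one of the two calls, all segments of its zone are heavy. Suppose that an inner block $u$ is not hard and that its region is live in both calls. In each call, some segment of its zone is then clear. Hence $u$ became ready, and each of its pivots was discarded or refuted. We conclude that
\begin{equation}\label{eq:empty}
V(c,h)=4h\qquad\text{for every pivot $c$ of such a block $u$.}
\end{equation}

We solve the hard blocks and the border blocks directly. In each band, select those among them that are maximal under inclusion. The selected blocks of one band are disjoint. We claim that their total length over all bands is $\cO(N)$.

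The border blocks of band $j$ lie within distance $2s_{j+1}$ of a region boundary. They cover at most $4N/K$ positions per band, and there are at most $M\le K$ bands. For the hard blocks of band $j$, consider their zones that are maximal under inclusion. These zones are disjoint, and each is covered by heavy segments of band $j$. If $Z$ is one of them, then every hard block of the band with its zone inside $Z$ lies in the interval of length $3|Z|$ that starts where $Z$ starts. The hard blocks of band $j$ therefore cover at most three times the total length of its heavy segments. The claim follows from Lemma~\ref{lem:prune}(2).

Extend each selected block of level $h$ by $8h$ positions on both sides. If it belongs to band $j$, solve the range $[4s_j,4s_{j+1}]$ on this fragment by the hypothesis. This gives $V(c,h')$ for all pivots $c$ of the block and all levels $h'\le h$ of the band. The fragments have length at least $T$ each and $\cO(N)$ in total. We assign $\Theta(h/T)$ processors to each of them in $\cO(T)$ time, using Fact~\ref{fct:gz} on the list of all blocks and then Fact~\ref{fct:basic}(b). All these instances run simultaneously, so the step is efficient.

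\step{Step 5: Copying the remaining answers.}
Let $c$ be a pivot and let $h$ be a level of band $j$. If the region of band $j$ containing $c$ is live in both calls, then $V(c,h)$ is known from Step~4, either directly or by~\eqref{eq:empty}.

Otherwise, let $x$ be a longest cell that contains $c$ and is marked in either call, and let $g$ be its isometry. We have $|x|\ge s_{j+2}\ge8h$, so $[c-8h,c+8h]\subseteq x^+$. By Fact~\ref{fct:copy}, $V(c,h)=\clip{4h}{8h}[g(c)]$. If $g(c)$ is not a pivot, this value is known from Lemma~\ref{lem:pivots}. If it is a pivot, we set a pointer from $(c,h)$ to $(g(c),h)$.

It remains to bound the length of a chain of pointers. Suppose that $x$ is a cell of band $j'$. By the choice of $x$, the region of band $j'$ containing $c$ is live in both calls. By~\eqref{eq:right}, $g(c)$ lies in this region, at least $s_{j'}$ positions to the right of $c$. So the next pointer, if there is one, comes from a cell of band $j'$ or of a lower band. The same band can occur at most $s_{j'+2}/s_{j'}=K^2$ times in a row. Every chain thus ends at a known value after at most $MK^2$ pointers. Pointer jumping, with one processor per pair $(c,h)$, resolves all chains in $\cO(\log(MK^2))=\cO(T)$ time.
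\end{proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{the:main}
All maximal palindromes of a string of length $n$ over a general alphabet can be computed deterministically in $\cO(\log\log n)$ time with $n/\log\log n$ processors of a common CRCW PRAM. The same bounds hold for the LPS problem.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:base}, $\log T$ scales are tractable. By Lemma~\ref{lem:reduce} with $M=T$, so are $T$ scales. Now let $M$ be the smallest power of two with $2^M\ge2n+1$. Since $\log M=\cO(T)$, we know that $\log M$ scales are tractable. By Lemma~\ref{lem:reduce} again, so are $M$ scales.

We can thus solve the range $[1,2^M]$ for $X=\#S[0]\#\cdots\#S[n-1]\#$. One more comparison per position distinguishes radius $0$ from radius $1$. For the LPS problem, we find the maximum radius within the same bounds~\cite{SV81}.
\end{proof}

Together with the results of~\cite{BG95}, this determines the complexity for any number of processors.

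\begin{corollary}\label{cor:main}
For every $p\ge1$, the deterministic time complexity of computing all maximal palindromes of a string of length $n$ over a general alphabet, with $p$ processors of a common CRCW PRAM, is
\[
\Theta\bigl(\lceil n/p\rceil+\log\log_{\lceil1+p/n\rceil}2p\bigr).
\]
\end{corollary}

\begin{proof}
The maximal palindromes determine the palindromic prefixes, so the lower bound follows from Fact~\ref{fct:bg}(b). For $p\le n\log^2n$, the stated bound is $\Theta(n/p+\log\log n)$, and Theorem~\ref{the:main} attains it.

For $p>n\log^2n$, we treat the scales independently, as in~\cite{ABG95}. Let $q:=\sqrt{p/n}$. We can give $\Omega(qn)$ processors to each of the $\cO(\log n)$ ranges $[h,2h]$ with $h$ a power of two. For $h<5$, the range is solved directly. Otherwise, cut $X$ into blocks of length $\lfloor h/5\rfloor$, and view each block, extended by $2h$ on both sides, as a string of its own. Find the promising positions of the block as in Lemma~\ref{lem:base}. By Fact~\ref{fct:bg}(b), this takes $\cO(1+\log\log_{1+q}(2qn))$ time, which is within the stated bound. The at most three radii per block required by Lemma~\ref{lem:chain} are then found in $\cO(1)$ time by Fact~\ref{fct:basic}(a). Finally, each position of nonzero radius takes its answer from the first range $[h,2h]$ in which its value is less than $2h$, again in $\cO(1)$ time.
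\end{proof}

\section{Concluding Remarks}\label{sec:con}

Over a general alphabet, finding the maximal palindromes at all centers has the same deterministic CRCW complexity as finding only the palindromic prefixes. The constants in our algorithm are large, and we have made no attempt to reduce them. Lemma~\ref{lem:prune} does not refer to palindromes, so it may help with other string problems in which each of many scales appears to need linear work. We leave three questions open:
\begin{itemize}
\item Can a \emph{randomized} algorithm find all maximal palindromes over a general alphabet with linear work in $o(\log\log n)$ time?
\item Can a deterministic algorithm do so over an \emph{integer} alphabet, where the comparison lower bound does not apply?
\item Is linear work possible over a general alphabet in $\cO(\log n)$ time \emph{without concurrent writes}?
\end{itemize}

\end{document}
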